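# Trading Sensors for States in the Group LASSO Recovery of Unknown Forced Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group LASSO of Anguluri, Sankar, and Kosut locates and estimates $k$ unknown inputs, among $m$ candidates, acting on a linear system with $n$ states and $p$ sensors. We ask whether states can take the place of sensors, and we determine the rate of exchange. Let the sources be uncorrelated, with flat spectra on an unknown one of $b$ equal frequency bands, and consider long horizons and small noise. The least number of sensors with which a stable system of order $n$ lets the group LASSO recover every set of $k$ sources is $\Theta(k+k\log m/\log(n/b))$, provided that $n/b$ exceeds a constant multiple of $(k\log m)^2$. The lower bound holds for every stable system and every tuning parameter, even without noise. The upper bound follows from a guarantee for random sensors on a given plant. If the order is unrestricted and $m\ge24k^2$, exactly $2k$ sensors are necessary and sufficient. By comparison, the existing frequency-domain incoherence condition can hold for all source sets only if $p\ge\min\{k^3,m\}/2$.

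## I. Introduction

A faulty controller can drive a sustained oscillation through a power network. The operator must find it from a few measurements of a system with many internal states. For this task, Anguluri, Sankar, and Kosut [1] proposed the estimator

$$
(\hat x_0,\hat u)\in\arg\min_{x_0,u}\ \frac12\Big\|y-\mathbf Ox_0-\sum_{j=1}^mJ_ju_j\Big\|_N^2+\lambda\sum_{j=1}^m\|u_j\|_N. \tag{1}
$$

Here $y$ collects $N$ samples from $p$ sensors, $u_j$ is the input at location $j$, and $\mathbf O$ and $J_j$ are the observability and impulse response matrices. We use the root-mean-square norm $\|\cdot\|_N$, which only rescales the tuning parameter $\lambda>0$. The guarantees in [1] assume a mutual incoherence condition, whose relation to $p$ is left open there.

In static compressed sensing, recovering every $k$-sparse vector in $\mathbb R^m$ by $\ell_1$ minimization takes on the order of $k\log(m/k)$ measurements [2]. A dynamical system, however, presents a different sensing matrix at each frequency, and a system with more states can vary this matrix faster. *Can states replace sensors in (1), and at what rate?*

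We show that they can. For white inputs and $n\gtrsim(k\log m)^2$, the best system with $n$ states needs

$$
p\asymp k\,(1+\log_n m) \tag{2}
$$

sensors. The order of the system becomes the base of the logarithm.

*Paper Contributions:*

1. We prove a lower bound on $p$ in terms of the system order and the input bandwidth. It applies to every stable system and every choice of $\lambda$.
2. We bound the number of Gaussian sensors that suffice for a given plant. For a suitable plant this matches the lower bound, which gives (2) and its extension to band-limited inputs.
3. We find where the exchange ends. With unrestricted order, we determine the least number of sensors to within one for all $k$ and $m$. It is exactly $2k$ when $m\ge24k^2$.

*Related Literature:* Poe, Mallada, and Vidal [3] characterize $\ell_1$ recovery of arbitrary sparse inputs by a nullspace property; see also the survey [4]. Their conditions force the static matrix $CB$ to have that property, so dynamics save no sensors in their setting.

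The closest work is that of Heckel and Bölcskei [5], which extends [6] to jointly sparse vectors observed through different matrices. They show that incoherence need only hold on average over the matrices, and that random column permutations equalize this average over supports. Proposition 1 below is a Toeplitz counterpart of their condition and of the irrepresentable conditions in [7], [8]. The construction for Theorem 7 uses their averaging idea. These works do not tie the matrices to a system of limited order, and we know of no earlier trade-off between order and sensors for (1).

For dense Gaussian designs with long blocks, the group penalty needs about two measurements per nonzero entry [9]. More precisely, the transition for block soft thresholding tends to $2\epsilon-\epsilon^2$, where $\epsilon=k/m$ [10]. Theorem 7 shows that this curve is optimal over all stable systems, at every finite $k$ and $m$. Dense designs with blocks of length $L$ need $O(kL+k\log(m/k))$ measurements [11]. One might therefore expect a memory of $\log m$ samples to remove the logarithm. Theorem 5 shows that, for fixed $k$, a power of $m$ is necessary. These are limits of the convex program, since $k+1$ generic sensors identify linearly independent sources by other methods [12].

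*Mathematical Notation:* We write $M^{\mathsf H}$, $M^+$, $\|M\|$, and $\|M\|_F$ for the conjugate transpose, pseudoinverse, spectral norm, and Frobenius norm. For $S\subset[m]=\{1,\dots,m\}$, $M_S$ consists of the columns in $S$, and $M_{SS}$ is the principal submatrix. The indicator vector of $S$ is $1_S$. For signals, $\langle w,w'\rangle_N=N^{-1}\sum_{t=0}^{N-1}w[t]^{\mathsf T}w'[t]$, with norm $\|\cdot\|_N$. Our $k$ is the $m^*$ of [1], and $2\le k<m$ throughout.

## II. Problem Setup and Preliminaries

### A. Linear dynamics under persistent sparse inputs

Consider the real system

$$
x[t+1]=Ax[t]+Bu^*[t],\qquad y[t]=Cx[t]+v[t], \tag{3}
$$

with $n$ states, $m$ inputs, $p$ outputs, and unknown initial state $x_0^*$. All systems are assumed stable, meaning that $A$ has spectral radius less than one. Stacking $N$ samples gives $y=\mathbf Ox_0^*+\sum_jJ_ju_j^*+v$, where $\mathbf O$ has block rows $CA^t$ and $J_j$ is causal convolution with the $j$th impulse response. Put

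$$
X(\omega)=(e^{\mathrm i\omega}I-A)^{-1}B,\qquad G(\omega)=CX(\omega)=[g_1(\omega),\dots,g_m(\omega)].
$$

Inputs outside a nonempty *active set* $S$ vanish. The active inputs are quasi-stationary in the sense of [13]: there is a positive semidefinite matrix measure $\Phi$ such that

$$
\lim_{N\to\infty}\frac1N\sum_{t<N}u_S^*[t+l]\,u_S^*[t]^{\mathsf T}=\int e^{\mathrm il\omega}\,d\Phi(\omega),\qquad l\ge0. \tag{4}
$$

We assume that the powers $q_j=\lim\|u_j^*\|_N^2$, $j\in S$, are positive, and set $D=\operatorname{diag}(\sqrt{q_j})$. This model includes sinusoids and almost all paths of ergodic processes with finite variance.

For an even probability measure $\nu$ on the circle, the input *has shape* $\nu$ if $d\Phi=D^2d\nu$. The sources are then uncorrelated, with arbitrary powers and a common normalized spectrum.

### B. Recovery and the sensor count

Let $\hat S=\{j:\hat u_j\ne0\}$.

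**Definition 1 (Recovery).** The group LASSO *recovers* $u^*$ if for every $\varepsilon>0$ there are $\lambda,\sigma>0$ with the following property. For every $x_0^*$ and every noise sequence with $\limsup\|v\|_N\le\sigma$, all minimizers of (1) satisfy $\hat S=S$ and $\|\hat u-u^*\|_N\le\varepsilon$ once $N$ is large enough.

White Gaussian noise of small variance meets this noise bound almost surely.

Divide $[0,\pi]$ into $b$ equal bands. Let $\nu_a$ be the uniform probability measure on the $a$th band and its mirror image. The case $b=1$ describes white inputs, and large $b$ describes narrowband oscillations.

**Definition 2 (Sensor count).** A system is *$(k,b)$-resolving* if the group LASSO recovers every input with $|S|\le k$ and shape in $\{\nu_1,\dots,\nu_b\}$. We denote by $p^\star(k,m,n,b)$ the least number of outputs of a $(k,b)$-resolving system with $m$ inputs and at most $n$ states.

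## III. Long-Horizon Recovery Conditions

This section gives one sufficient and one necessary condition for recovery. Both depend on the system only through $G$. All proofs are in the Appendix.

**Proposition 1 (Averaged incoherence).** *Suppose that $G_S(\omega)$ has full column rank for all $\omega$. Let $\beta_j=G_S^+g_j$ and*

$$
\mu_j^2=\int\beta_j^{\mathsf H}D^{-1}\,d\Phi\,D^{-1}\beta_j,\qquad\mu=\max_{j\notin S}\mu_j. \tag{5}
$$

*There are $c,c'>0$ such that the following hold for all large $N$ whenever $0<\lambda\le c^2$ and $\limsup\|v\|_N\le c\lambda$.*

*(a) If $\mu<1$, every minimizer has $\hat S=S$ and $\|\hat u-u^*\|_N\le c'\sqrt\lambda$. In particular, $u^*$ is recovered.*

*(b) If $\mu>1$, no minimizer has $\hat S\subseteq S$.*

For an input of shape $\nu$, we have $\mu_j^2=\int\|G_S^+g_j\|^2d\nu$. Delays and zeros off the unit circle play no role.

For a lower bound on $p$, we need a condition that covers all systems and all $\lambda$. It is stated in terms of the row space of $G$. Let $r=\max_\omega\operatorname{rank}G(\omega)\le p$.

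**Lemma 2 (Motion of the row space).** *There is a continuous family $P(\omega)=\overline{P(-\omega)}$ of rank-$r$ orthogonal projections on $\mathbb C^m$ such that $GP=G$ and the following hold.*

*(a) For some even trigonometric polynomial $d\ge0$, not identically zero, the entries of $dP$ are trigonometric polynomials of degree at most $n$.*

*(b) If $[0,\pi]$ is divided into finitely many closed arcs, the Frobenius diameters of their images under $P$ sum to at most $2\pi n\sqrt r$.*

Define

$$
\tau(S,\nu)=\int\operatorname{tr}\big(P_{SS}(\omega)^{-1}\big)\,d\nu(\omega), \tag{6}
$$

where the integrand is $+\infty$ if $P_{SS}$ is singular. Up to normalization, the integrand is the noise amplification of a subframe studied in [14].

**Proposition 3 (Obstruction).** *Let $u^*$ have active set $S$ and shape $\nu$, where $\nu$ has no atoms. Suppose that $\tau(S,\nu)>m$. Then there is $c>0$ such that, for all large $N$, every $y$, and every $\lambda>0$, all minimizers of (1) satisfy $\|\hat u-u^*\|_N\ge c$.*

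Neither noise-free data nor a data-dependent $\lambda$ avoids this error. In particular, a $(k,b)$-resolving system has $\tau(S,\nu_a)\le m$ for all $a$ and all $|S|\le k$.

## IV. Sensor Requirements of the Group LASSO Estimator

Our main result gives the rate at which states replace sensors.

**Theorem 4 (Sensor–state trade-off).** *There are absolute constants $c_0,c_1$ such that, whenever $n/b\ge c_0(k\log m)^2$,*

$$
\frac{k}{32}\Big(1+\frac{\log m}{\log(n/b)}\Big)\le p^\star(k,m,n,b)\le c_1k\Big(1+\frac{\log m}{\log(n/b)}\Big). \tag{7}
$$

The relevant resource is the number of states per band. In the stated range, $O(k)$ sensors suffice exactly when $n/b$ is at least a fixed positive power of $m$. The two bounds come from the next two theorems, which do not restrict $n$.

### A. A lower bound for every system

**Theorem 5 (Order bound).** *Every $(k,b)$-resolving system satisfies*

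$$
2p\,\log\big(108\,k^2p\,\max\{1,n/b\}\big)\ \ge\ \lfloor k/2\rfloor\log(m/k). \tag{8}
$$

At any one frequency, $m$ vectors in a space of small dimension contain $k$ that are nearly dependent. The integrand of (6) then has a tall peak. By Lemma 2, a system of low order has an arc on which its row space barely moves, and there the peak is also wide.

If $b\ge n$, then (8) and $p\ge k$ give $p\log p\gtrsim k\log(m/k)$. Very narrow bands thus bring back the static requirement, up to a factor $\log p$.

### B. Random sensors on a given plant

Fix a plant $(A,B)$ and a shape $\nu$.

**Assumption (Full-state response).** For all $R\subset[m]$ with $1\le|R|\le k+1$, all $S$ with $1\le|S|\le k$, and all $j\notin S$:

- (B1) *Conditioning:* $X_R(\omega)$ has full column rank and condition number at most $K$ for every $\omega$.
- (B2) *Incoherence:* $\int\|X_S^+X_j\|^2d\nu\le\alpha^2$, where $0\le\alpha<1$.
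- (B3) *Memory:* $\big\|\int X_RX_R^+\,d\nu\big\|\le1/L$, where $L\ge1$.

Condition (B2) is the condition $\mu<1$ when all states are measured. Condition (B3) always holds with $L=1$. It holds with large $L$ when the excited subspace moves through many state directions as the frequency varies.

**Theorem 6 (Random sensors).** *Assume (B1)–(B3), and let $C$ have independent $\mathcal N(0,1/p)$ entries. There is an absolute constant $c_2$ such that, if*

$$
p\ \ge\ \frac{c_2K^2}{(1-\alpha)^2}\,k\Big(1+\frac{\log(em/k)}{\log(eL)}\Big), \tag{9}
$$

*then the following holds with probability at least $1-2(em/k)^{-2k}$. For all $1\le|S|\le k$ and $j\notin S$, the matrix $G_S$ has full column rank at every frequency, and $\int\|G_S^+g_j\|^2d\nu<1$. Hence every input of shape $\nu$ with at most $k$ sources is recovered.*

### C. Systems of unrestricted order

**Theorem 7 (Fewest sensors).** *Let $p_0=\lfloor2k-k^2/m\rfloor$. For every $b$,*

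$$
\min_np^\star(k,m,n,b)\in\{p_0,\ p_0+1\}.
$$

*If $m\ge24k^2$, the minimum equals $2k$.*

The quadratic condition on $m$ has the right order, because $p_0+1\le2k-1$ when $m<k^2$.

### D. The cost of frequency-domain mutual incoherence

The condition in [1, Sec. IV-B] requires that $G_S$ have normal rank $k$ and that $\|G_S^+(\omega)g_j(\omega)\|<1/k$ for all $\omega$ and $j\notin S$.

**Corollary 8.** *If this condition holds for every $S$ of size $k$, then $p\ge\frac12\min\{k^3,m\}$, whatever the order of the system.*

## V. Examples

*(Delay lines)* Let each input feed its own shift register of length $L$, so that

$$
X_j(\omega)=e_j\otimes(e^{-\mathrm i\omega},\dots,e^{-\mathrm iL\omega})^{\mathsf T}.
$$

The columns are orthogonal and have equal norms. For white inputs, $\int X_RX_R^+d\nu=L^{-1}\operatorname{diag}(1_R)\otimes I_L$. Thus (B1)–(B3) hold with $K=1$, $\alpha=0$, and this $L$. If $L\ge m^\gamma$ with $0<\gamma\le1$, then $O(k/\gamma)$ Gaussian sensors suffice.

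*(Dimensions used in [1])* The power system experiment in [1] has $m=16$, $k=3$, and $p=4$. Here $p_0=5$. For any stable model of these dimensions, there is therefore a set of at most three white sources that (1) cannot estimate accurately, even without noise. Six sensors suffice for a suitable system. For the random experiment, with $m=30$ and $k=5$, the optimal count is nine or ten. Each experiment in [1] uses one fixed active set, so these bounds do not conflict with it.

## VI. Conclusions

States can replace sensors in the group LASSO, at a logarithmic rate, until about $2k$ sensors remain. Several limits of the analysis suggest further work. The guarantees are asymptotic in $N$, and the tolerated noise depends on the system and the input. The upper bounds allow sensors that combine many states. The lower bounds rule out accurate estimation, and do not rule out localization from a biased estimate. We have not determined the leading constant in (7), the exact rate for smaller $n/b$, or the least order at which $2k$ sensors suffice.

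## Appendix

### A. Toeplitz matrices on quasi-stationary signals

A *symbol* is a continuous $2\pi$-periodic matrix function with $F(-\omega)=\overline{F(\omega)}$. Its Fourier coefficients, defined by $F\sim\sum_lF_le^{-\mathrm il\omega}$, are real. Let $\mathcal T(F)=[F_{t-t'}]_{0\le t,t'<N}$. Then $\|\mathcal T(F)\|\le\max_\omega\|F\|$, $\mathcal T(F)^{\mathsf T}=\mathcal T(F^{\mathsf H})$, and $J_j=\mathcal T(g_j)$. Put $J_S=\mathcal T(G_S)$ and $\Pi=I-\mathbf O\mathbf O^+$. Write $w\simeq w'$ if $\|w-w'\|_N\to0$.

**Lemma 9.** *For $w=u_S^*$ and symbols $F,F'$ of compatible sizes,*

1. $\mathcal T(F)\mathcal T(F')w\simeq\mathcal T(FF')w$;
2. $\langle\mathcal T(F)w,\mathcal T(F')w\rangle_N\to\int\operatorname{tr}(F\,d\Phi\,F'^{\mathsf H})$;
3. $\Pi\mathcal T(F)w\simeq\mathcal T(F)w$.

*Proof.* By Fejér's theorem and the norm bound, we may assume that the symbols are trigonometric polynomials. Since $\|w\|_N$ converges, $\max_{t<N}\|w[t]\|=o(\sqrt N)$. The two sides of the first claim differ in boundedly many samples, each of size $o(\sqrt N)$. The second claim follows by expanding and using (4), with boundary terms of the same kind.

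For the third claim, $\mathbf O^{\mathsf T}\mathbf O$ is nondecreasing in $N$ and has a fixed kernel for $N\ge n$. Its least nonzero eigenvalue is therefore bounded below. With $\xi=\mathcal T(F)w$, stability gives

$$
\|\mathbf O\mathbf O^+\xi\|\le c\|\mathbf O^{\mathsf T}\xi\|\le c\sum_{t\ge0}\|CA^t\|\,\max_{t<N}\|\xi[t]\|=o(\sqrt N).\qquad\square
$$

We also use the following consequence of $\sqrt{1+x}\le1+x/2$. For $u\ne0$,

$$
\|u+h\|_N\le\|u\|_N+\frac{\langle u,h\rangle_N}{\|u\|_N}+\frac{\|h\|_N^2}{2\|u\|_N}. \tag{10}
$$

### B. Proofs of the results in Section III

*Proof of Proposition 1.* We use the primal-dual witness method [15], as in [1], with an approximate dual vector. Take $c\le1$ and $N$ large. Constants in $O(\cdot)$ depend only on $G$ and $\Phi$.

Let $h=\mathcal T\big((G_S^{\mathsf H}G_S)^{-1}D^{-1}\big)u_S^*$. Lemma 9 gives $\Pi J_Sh\simeq J_Sh$ and

$$
J_j^{\mathsf T}\Pi J_Sh\simeq\mathcal T(\beta_j^{\mathsf H}D^{-1})u_S^*,\qquad j\in[m].
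$$

For $j\in S$ the right side is $u_j^*/\sqrt{q_j}$. Multiplying $\Pi J_Sh$ by a scalar $1-o(1)$, we obtain $\eta\simeq J_Sh$ with $\mathbf O^{\mathsf T}\eta=0$, such that $z_j=J_j^{\mathsf T}\eta$ satisfies

$$
\|z_j\|_N\le1,\quad z_j\simeq u_j^*/\sqrt{q_j}\quad(j\in S),\qquad\|z_j\|_N\to\mu_j\quad(j\notin S).
$$

Restrict (1) to inputs supported in $S$, and write $\rho=y-\mathbf Ox_0-J_Su_S$. The objective equals the constant $\lambda\langle\eta,y\rangle_N-\frac12\lambda^2\|\eta\|_N^2$ plus

$$
\mathcal E=\tfrac12\|\rho-\lambda\eta\|_N^2+\lambda\sum_{j\in S}\big(\|u_j\|_N-\langle z_j,u_j\rangle_N\big).
$$

Each term of $\mathcal E$ is nonnegative. At the point $(x_0^*,u_S^*-\lambda h)$ we have $\rho-\lambda\eta\simeq v$. Hence (10) gives $\mathcal E\le\frac12c^2\lambda^2+O(\lambda^3)+o(1)=O(c^2\lambda^2)$ there. Every restricted minimizer, with residual $\hat\rho$, therefore satisfies

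$$
\|\hat\rho-\lambda\eta\|_N=O(c\lambda),\qquad\|\hat u_j\|_N-\langle z_j,\hat u_j\rangle_N=O(\lambda)\quad(j\in S). \tag{11}
$$

It follows that $\|J_j^{\mathsf T}\hat\rho\|_N=\lambda(\mu_j+O(c)+o(1))$ for $j\notin S$. Optimality in (1) requires $\|J_j^{\mathsf T}\hat\rho\|_N\le\lambda$, with equality if $\hat u_j\ne0$. For small $c$, this proves (b).

If $\mu<1$ and $c$ is small, these inequalities hold strictly for $j\notin S$, so a restricted minimizer solves (1). All minimizers have the same residual, because the loss is strictly convex in the residual. Thus all of them vanish outside $S$ and satisfy (11).

It remains to bound the error. Comparing the objective with its value at $(x_0^*,u^*)$ shows that $a_j=\|\hat u_j\|_N=O(1)$. By (11),

$$
\|\hat u_j-a_jz_j\|_N^2\le2a_j\big(a_j-\langle z_j,\hat u_j\rangle_N\big)=O(\lambda).
$$

Hence $\hat u_j-u_j^*=\gamma_ju_j^*+O(\sqrt\lambda)$ in norm, where $\gamma_j=a_j/\sqrt{q_j}-1$. The vector $\Pi J_S(\hat u_S-u_S^*)=\Pi(v-\hat\rho)$ has norm $O(\lambda)$, so

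$$
\Big\|\sum_{j\in S}\gamma_j\Pi J_ju_j^*\Big\|_N^2=O(\lambda).
$$

By Lemma 9, this quadratic form in $\gamma$ converges to

$$
\int\operatorname{tr}\big(G_S\operatorname{diag}(\gamma)\,d\Phi\operatorname{diag}(\gamma)G_S^{\mathsf H}\big)\ge\min_\omega\sigma_{\min}(G_S)^2\sum_jq_j\gamma_j^2.
$$

Thus $\gamma=O(\sqrt\lambda)$, which gives the error bound. For small $c$, that bound forces $\hat u_j\ne0$ for all $j\in S$. $\square$

*Proof of Lemma 2.* The case $r=0$ is trivial. Otherwise choose $r$ rows $G^0=C^0X$ of $G$ that are independent at some frequency. Let $z=e^{\mathrm i\omega}$ and $\chi(z)=\det(zI-A)$. For $|R|=r$,

$$
\pi_R(z):=\chi(z)\det G^0_R=\det\begin{bmatrix}zI-A&-B_R\\C^0&0\end{bmatrix}
$$

is a real polynomial of degree at most $n$. By the Cauchy–Binet formula, for any $m\times m$ matrix $Y$,

$$
|\chi|^2\det\big(G^0Y(G^0)^{\mathsf H}\big)=\sum_{R,R'}\pi_R\det(Y_{RR'})\,\overline{\pi_{R'}}.
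$$

This is a trigonometric polynomial of degree at most $n$. Let $d$ be its value at $Y=I$. Where $d\ne0$, put $P=(G^0)^+G^0$, so that $GP=G$. The derivative of the last display at $Y=I$ in a direction $\Xi$ is $d\operatorname{tr}(\Xi P)$, which proves (a). The entries of $P$ are bounded rational functions of $z$ on the circle, so $P$ extends continuously across the zeros of $d$.

For (b) we use the integral-geometric argument behind Spijker's lemma [16]. Let $\Xi$ be a standard Gaussian element of the real Euclidean space of Hermitian matrices. Two rank-$r$ projections $P',P''$ have Frobenius norm $\sqrt r$. The probability that $\operatorname{tr}(\Xi P')$ and $\operatorname{tr}(\Xi P'')$ have opposite signs is the angle between them divided by $\pi$. This is at least $\|P'-P''\|_F/(\pi\sqrt r)$.

Apply this to a pair of points attaining the diameter in each arc. A sign change gives a zero of $d\operatorname{tr}(\Xi P)$ in the interior of that arc. This trigonometric polynomial is almost surely nonzero, and so has at most $2n$ zeros. Taking expectations proves (b). $\square$

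*Proof of Proposition 3.* We construct a perturbation of $u^*$ that leaves the output unchanged and lowers the penalty.

Let $s=|S|$ and $W=(P_{SS}+\delta I)^{-1}$. As $\delta\downarrow0$, the number $a=\int\operatorname{tr}[(I-P_{SS})W]\,d\nu$ increases to $\tau(S,\nu)-s$. Fix $\delta>0$ with $a>m-s$. For an $m\times s$ symbol $H$, with columns indexed by $S$ and rows $H^j$, put

$$
\ell(H)=\sum_{j\in S}\int H_{jj}\,d\nu+\sum_{j\notin S}\|H^j\|_{L^2(\nu)}.
$$

This is real because $\nu$ is even. For $H_0=-(I-P)_SW$, the first sum equals $-a$. Since $P^2=P$,

$$
\sum_{j\notin S}\|H_0^j\|^2=\operatorname{tr}[(P_{SS}-P_{SS}^2)W^2]\le\operatorname{tr}[(I-P_{SS})W].
$$

By Cauchy–Schwarz, $\ell(H_0)\le-a+\sqrt{(m-s)a}<0$.

Since $\nu$ has no atoms, $H_0d/(d+\epsilon)\to H_0$ in $L^2(\nu)$ as $\epsilon\downarrow0$. Approximate $H_0/(d+\epsilon)$ uniformly by a trigonometric polynomial symbol $F$, and set $H=d(I-P)F$. By Lemma 2, $H$ is a trigonometric polynomial with $GH=0$. For suitable $\epsilon$ and $F$, we still have $\ell(H)<0$.

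Let $\tilde u$ be $u_S^*$ with its first and last $\deg H$ samples set to zero, and let $h=\mathcal T(HD^{-1})\tilde u$. The full convolution that defines $h$ is supported inside the horizon. Hence $GH=0$ gives $\sum_jJ_jh_j=0$ exactly. Since $\tilde u\simeq u_S^*$, Lemma 9 and (10) give, for $\zeta>0$,

$$
\sum_j\|u_j^*+\zeta h_j\|_N\le\sum_j\|u_j^*\|_N+\zeta\ell(H)+O(\zeta^2)+o(1).
$$

Fix a small $\zeta$. For all large $N$, the penalty then decreases by at least some $c'>0$.

On the other hand, any minimizer satisfies $\sum_j\|\hat u_j+\zeta h_j\|_N\ge\sum_j\|\hat u_j\|_N$, because adding $\zeta h$ does not change the loss. The triangle inequality yields $2\sum_j\|\hat u_j-u_j^*\|_N\ge c'$. $\square$

### C. Proofs of the results in Section IV

*Proof of Theorem 5.* By Proposition 3, $\tau(S,\nu_a)\le m$ for all $a$ and $|S|\le k$. In particular $r\ge k$. Put

$$
\bar n=\max\{1,n/b\},\quad\Lambda=2\pi\bar n\sqrt r,\quad M=\lfloor17k\Lambda^2\rfloor,\quad\epsilon=\frac{2\Lambda}{M\sqrt m}.
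$$

Note that $M>16k\Lambda^2$. Divide each band into $M$ equal arcs. By Lemma 2(b), the image of some arc $\mathcal I$ under $P$ has diameter at most $\Lambda/M$. Let $a$ be its band, let $P_0$ be the value of $P$ at a point of $\mathcal I$, and let $\|\cdot\|_{\mathcal I}$ denote the root mean square over $\mathcal I$. Then

$$
\sum_i\|P_0e_i\|^2=r,\qquad\sum_i\|(P-P_0)e_i\|_{\mathcal I}^2\le\Lambda^2/M^2.
$$

By Markov's inequality, at least $m/2$ indices satisfy both $\|P_0e_i\|\le2\sqrt{r/m}$ and $\|(P-P_0)e_i\|_{\mathcal I}\le\epsilon$. These indices form at least $(m/k)^{\lfloor k/2\rfloor}$ sets $T$ of size $\lfloor k/2\rfloor$.

We claim that the corresponding vectors $P_01_T$ are more than $\epsilon$ apart. Suppose instead that $\|P_0x\|\le\epsilon$ for some $x=1_T-1_{T'}\ne0$. Since $1\le\|x\|_1=\|x\|^2\le k$,

$$
\|Px\|_{\mathcal I}\le\epsilon+\epsilon\|x\|_1\le2\epsilon\sqrt k\,\|x\|.
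$$

Let $S$ be the support of $x$. Then $\operatorname{tr}(P_{SS}^{-1})\ge\|x\|^2/\|Px\|^2$. This trace is even in $\omega$, and $\nu_a(\mathcal I\cup-\mathcal I)=1/M$. Jensen's inequality gives

$$
\tau(S,\nu_a)\ge\frac1{4k\epsilon^2M}=\frac{Mm}{16k\Lambda^2}>m,
$$

a contradiction.

The vectors $P_01_T$ lie in a ball of radius $k\sqrt{r/m}$ in a space of real dimension $2r$. Comparing volumes,

$$
(m/k)^{\lfloor k/2\rfloor}\le\Big(1+\frac{2k\sqrt{r/m}}\epsilon\Big)^{2r}\le(1+34\pi k^2r\bar n)^{2r}\le(108k^2p\bar n)^{2p}.\qquad\square
$$

*Proof of Theorem 6.* Fix $S$ and $j\notin S$. By (B1), there is a QR factorization, smooth in $\omega$,

$$
[X_S\ \ X_j]=Q\begin{bmatrix}U&a\\0&\xi\end{bmatrix},\qquad|\xi|\,\|U^{-1}\|\le K.
$$

Let $\psi=\max\{\sigma_{\max}(CQ),1/\sigma_{\min}(CQ)\}$ and $\theta=(1-\alpha)/(2K)$. By Lemma 10 below, $\int_{-\pi}^\pi\psi^2d\omega<\infty$ almost surely. Since $\sigma_{\min}(CQ)$ is Lipschitz in $\omega$, it then has no zero. Thus $G_S$ has full column rank everywhere.

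Partition $W=(CQ)^{\mathsf H}CQ$ conformably. A direct calculation gives

$$
G_S^+g_j-X_S^+X_j=\xi\,U^{-1}W_{11}^{-1}W_{12}.
$$

Since $W_{12}$ is a block of $W-\lambda_{\min}(W)I$, we have

$$
\|W_{11}^{-1}W_{12}\|\le\frac{\lambda_{\max}(W)}{\lambda_{\min}(W)}-1\le\psi^4-1.
$$

By (B2) and Lemma 10, $\|G_S^+g_j\|_{L^2(\nu)}\le\alpha+K\theta<1$, except with probability $2(eL)^{-c_4\theta^2p}$. For large $c_2$, (9) makes this probability at most $2(em/k)^{-4k}$. There are at most $m(em/k)^k\le(em/k)^{2k}$ pairs $(S,j)$. A union bound and Proposition 1 complete the proof. $\square$

The two remaining constructions use a change of variable. If $f$ is even and $2\pi$-periodic, then

$$
\int f(b\omega)\,d\nu_a(\omega)=\frac1\pi\int_0^\pi f(\omega)\,d\omega\qquad\text{for every }a. \tag{12}
$$

Suppose that $G(\omega)=\sum_{l=1}^LH_le^{-\mathrm il\omega}$ meets the conditions of Proposition 1(a) for white inputs and all $|S|\le k$. By (12), $G(b\omega)$ then defines a $(k,b)$-resolving system. Its observer-form realization has $pbL$ states and a nilpotent state matrix.

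*Proof of Theorem 4.* Let $\bar n=n/b$, and take $c_0\ge108$. The lower bound is immediate if $p\ge\bar n$. Otherwise $k\le p<\bar n$, and the logarithm on the left of (8) is at most $5\log\bar n$. Since $\lfloor k/2\rfloor\ge k/3$, we obtain $30p\ge k(\log m/\log\bar n-1)$. Adding $2p\ge2k$ proves the lower bound.

For the upper bound, apply Theorem 6 to the delay lines of Section V, with white inputs and $L=\lceil\bar n^{1/4}\rceil$. This yields a suitable $G$ with $L$ taps and

$$
p\le c_1k(1+\log m/\log\bar n)\le2c_1\sqrt{\bar n/c_0},
$$

where $c_1$ does not depend on $c_0$. For large $c_0$ we have $pL\le\bar n$. The system $G(b\omega)$ is therefore $(k,b)$-resolving and has at most $n$ states. $\square$

*Proof of Theorem 7.*

*Step 1: At least $p_0$ sensors are needed.* Let $P$ be a rank-$r$ orthogonal projection whose $k\times k$ principal submatrices are invertible. Put $t=k-1$ and $v_i=Pe_i$. For $|T|=t$, let $f_T(i)$ be the squared distance from $v_i$ to the span of $\{v_l:l\in T\}$. Since $\sum_iv_iv_i^{\mathsf H}=P$, we have $\sum_if_T(i)=r-t$. Also $(P_{SS}^{-1})_{ii}=1/f_{S\setminus\{i\}}(i)$. For uniformly random sets $S$ and $T$ of sizes $k$ and $t$, Cauchy–Schwarz gives

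$$
\mathbb E\operatorname{tr}(P_{SS}^{-1})=\frac k{m-t}\,\mathbb E\sum_{i\notin T}\frac1{f_T(i)}\ \ge\ \frac{k(m-t)}{r-t}. \tag{13}
$$

For a resolving system, Proposition 3 provides a frequency at which the left side is at most $m$. Fix that frequency. Then $r\ge2k-1-k(k-1)/m>p_0-1$, so $p\ge r\ge p_0$.

*Step 2: If $m\ge24k^2$, at least $2k$ sensors are needed.* Here $p_0=2k-1$, so we must exclude $r=2k-1$. We use a rank argument in the spirit of [17].

Suppose that $r=2k-1$, and let $\phi_T=mf_T/k$, so that $\sum_i\phi_T(i)=m$. The identity in (13) gives $\mathbb E\sum_{i\notin T}1/\phi_T(i)\le m-t$. Substituting $1/\phi=2-\phi+(1-\phi)^2/\phi$, we obtain

$$
\mathbb E\sum_{i\notin T}\frac{(1-\phi_T(i))^2}{\phi_T(i)}\le t.
$$

Set $w_i=(1+mP_{ii}/k)^{-1}$ and $Y_T(i)=\sqrt{w_i}\,(1-\phi_T(i))$. We have $w_i\le1$, and $f_T(i)\le P_{ii}$ gives $w_i\phi_T(i)\le1$. Since $\phi_T$ vanishes on $T$, it follows that $\mathbb E\|Y_T\|^2\le2t$. The mean of $mP_{ii}/k$ over $i$ is $r/k<2$, so Jensen's inequality gives

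$$
\mathbb E\langle Y_T,1_T\rangle=\frac tm\sum_i\sqrt{w_i}\ge\frac t{\sqrt3}.
$$

Each $f_T(i)$ is a Hermitian form on the range of $P$, evaluated at $v_i$. All the vectors $Y_T$ therefore lie in one subspace of $\mathbb R^m$ of dimension at most $r^2+1$. Let $V$ be the orthogonal projection onto it. From

$$
\mathbb E\,1_T1_T^{\mathsf T}\preceq\frac tmI+\frac{t^2}{m^2}1_{[m]}1_{[m]}^{\mathsf T}
$$

we get $\mathbb E\|V1_T\|^2\le t(r^2+1+t)/m$. Cauchy–Schwarz now yields $t^2/3\le2t^2(r^2+k)/m$. Hence $m\le6(4k^2-3k+1)<24k^2$, a contradiction.

*Step 3: $p=p_0+1$ sensors suffice.* Note that $k<p\le m$. Let $U$ consist of $p$ rows of a Haar unitary matrix of size $m$, and let $s=|S|\le k$. The matrix $U_S^{\mathsf H}U_S$ has the law of $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$. Here $W_1$ and $W_2$ are independent $s\times s$ complex Wishart matrices with $p$ and $m-p$ degrees of freedom. Since $\mathbb EW_1^{-1}=I/(p-s)$ and $UU^{\mathsf H}=I$,

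$$
\mathbb E\|U_S^+U\|_F^2=\mathbb E\operatorname{tr}(U_S^{\mathsf H}U_S)^{-1}=s+\frac{s(m-p)}{p-s}.
$$

By symmetry, for $j\notin S$,

$$
\mathbb E\|U_S^+U_j\|^2=\frac{s(m-p)}{(p-s)(m-s)}<1.
$$

The inequality is equivalent to $p>2s-s^2/m$, which holds for all $s\le k$.

Let $\mathcal F$ be the set of complex $p\times m$ matrices in which every $k$ columns are independent. By the law of large numbers, there is a finite list of matrices in $\mathcal F$ over which the average of $\|U_S^+U_j\|^2$ is less than one for every pair $(S,j)$.

The set $\mathcal F$ is the complement of a proper complex algebraic set. It is therefore open and path connected, and it contains a real matrix. Choose a path $F:[0,\pi]\to\mathcal F$ that starts and ends at this real matrix and visits the whole list. Reparametrize it to rest for equal times at the listed matrices and to spend little time elsewhere. Its image is a fixed compact subset of $\mathcal F$, so we can ensure that

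$$
\frac1\pi\int_0^\pi\|F_S^+F_j\|^2d\omega<1\qquad\text{for all }(S,j).
$$

Extend $F$ to a symbol by conjugation. A close enough Fejér approximation stays in $\mathcal F$ and preserves these inequalities. Multiplying it by a power of $e^{-\mathrm i\omega}$ makes it strictly causal and leaves $F_S^+F_j$ unchanged. The change of variable (12) now gives a $(k,b)$-resolving system. $\square$

*Proof of Corollary 8.* Choose a frequency at which every $G_S$ with $|S|=k$ has full column rank. The matrix $Z=G_S^+G$ satisfies $ZP_S=I$. The pseudoinverse is the left inverse of least Frobenius norm, so

$$
\operatorname{tr}(P_{SS}^{-1})=\|P_S^+\|_F^2\le\|Z\|_F^2\le k+\frac{m-k}{k^2}.
$$

By (13),

$$
p-k+1\ge\frac{k^3(m-k+1)}{k^3+m-k}\ge\frac12\min\{k^3,m-k+1\},
$$

and the claim follows. $\square$

### D. An averaged embedding lemma

Concentration for a repeated Gaussian block is known to improve when the signal spreads over many directions [18]. The next lemma also controls the inverse of the least singular value. Its polynomial tail is the reason that (9) contains $\log L$ rather than $L$.

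**Lemma 10.** *Let $Q(\omega)$ be a continuous family of complex matrices with between $2$ and $k+1$ orthonormal columns. Suppose that $\|\int QQ^{\mathsf H}d\nu\|\le1/L$, where $L\ge1$. Let $C$ have $p$ rows and independent $\mathcal N(0,1/p)$ entries, and put $\psi=\max\{\sigma_{\max}(CQ),1/\sigma_{\min}(CQ)\}$. There are absolute constants $c_3,c_4>0$ such that, if $0<\theta\le1$ and $p\ge c_3k/\theta^2$, then $\sup_\omega\mathbb E\psi^2<\infty$ and*

$$
\mathbb P\big[\|\psi^4-1\|_{L^2(\nu)}>\theta\big]\le2(eL)^{-c_4\theta^2p}.
$$

*Proof.* Fix $\omega$. The real and imaginary parts of the columns of $Q$ span a real space of dimension $\ell$, with $2\le\ell\le4k$. In an orthonormal basis of that space, $C$ acts as a $p\times\ell$ matrix $\Gamma$ with independent $\mathcal N(0,1/p)$ entries. The singular values of $CQ$ lie between the extreme singular values of $\Gamma$.

Let $\Delta=\max_i|\sigma_i(\Gamma)-1|$. By [19, Thm. II.13] and [20, Prop. A.3], respectively, for $x>0$,

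$$
\mathbb P\big[\Delta>\sqrt{\ell/p}+x\big]\le2e^{-px^2/2},\qquad\mathbb P[\sigma_{\min}(\Gamma)\le x]\le\Big(\frac{epx}{p-\ell+1}\Big)^{p-\ell+1}.
$$

Take $c_3\ge72$, so that $\ell\le p/2$ and $p\ge72$. These bounds give $(\mathbb E\Delta^2)^{1/2}\le4\sqrt{k/p}$, and $\mathbb P[\psi>x]\le3(6/x)^{p/2}$ for $x\ge6$. Integrating the tail, we obtain for $\kappa\ge36$

$$
\mathbb E\big[\psi^8\mathbb 1\{\psi>\kappa\}\big]\le6\kappa^8(6/\kappa)^{p/2}\le\kappa^{-p/8}. \tag{14}
$$

This proves the moment claim. We always have $\psi\ge1$. On $\{\psi\le36\}$ we also have $\psi-1\le36\Delta$, and hence $\psi^4-1\le4\cdot36^4\Delta$. Together with (14), this gives

$$
\big(\mathbb E(\psi^4-1)^2\big)^{1/2}\le16\cdot36^4\sqrt{k/p}+36^{-p/16}\le\theta/3 \tag{15}
$$

for every $\omega$, provided that $c_3$ is large.

Now set $\kappa=36L^{1/20}$, and write $\|\psi^4-1\|_{L^2(\nu)}\le Z_1+Z_2$, where

$$
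Z_1=\|\min\{\psi,\kappa\}^4-1\|_{L^2(\nu)},\qquad Z_2=\|\psi^4\mathbb 1\{\psi>\kappa\}\|_{L^2(\nu)}.
$$

Singular values are $1$-Lipschitz functions of a matrix. Hence $\min\{\psi,\kappa\}$ is $\kappa^2$-Lipschitz in $CQ$, and its fourth power is $4\kappa^5$-Lipschitz. The hypothesis on $Q$ gives

$$
\int\|(C-C')Q\|_F^2\,d\nu\le\|C-C'\|_F^2/L.
$$

Thus $Z_1$ is Lipschitz in $C$ with constant $4\cdot36^5L^{-1/4}$. By (15), $\mathbb EZ_1\le\theta/3$. A $1$-Lipschitz function of $C$ exceeds its mean by $x$ with probability at most $e^{-px^2/2}$ (Gaussian concentration; see [15, Ch. 2]). Therefore, for an absolute $c>0$,

$$
\mathbb P[Z_1>2\theta/3]\le e^{-c\theta^2p\sqrt L}\le(eL)^{-c\theta^2p/2}.
$$

Finally, Markov's inequality and (14) give, for large $c_3$,

$$
\mathbb P[Z_2>\theta/3]\le9\theta^{-2}\kappa^{-p/8}\le\kappa^{-p/16}\le(eL)^{-p/320}.
$$

Adding the two probabilities completes the proof. $\square$
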